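# Memoryless Indirect Source Coding Beyond Finite Alphabets: Two Corrections for Power and Exponential $f$-Separable Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study remote coding of a memoryless source under an $f$-separable distortion measure. For finite alphabets, Stavrou, Shkel and Kountouris showed that one classical single-letter formula gives the optimal performance under both average and excess distortion constraints. We determine what replaces it on general alphabets with unbounded distortion. We assume a weak reference letter condition, that $f$ is eventually convex, and that $f^{-1}$ is regularly varying with index $\alpha<1$. This covers $t^p$ with $p>1$ and $e^{\rho t}$ with $\rho>0$. At every rate $R>0$, the least average distortion is
$$f^{-1}(\Delta_{\rm lin}(R))+\theta R^{\alpha-1}.$$
Here $\Delta_{\rm lin}$ is a Huber-type relaxation of the single-letter problem, and the constant $\theta$ is determined by one-shot quantization. A different relaxation governs excess distortion. Closed-form examples show that the finite-alphabet formula can fail in either direction. For Euclidean sources with power or exponential $f$, it remains valid under an iterated-logarithm moment condition whose exponent is sharp, provided that some estimator has finite risk.

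## I. Introduction

Rate distortion theory [1] and its extension to noisy observations [2] judge a reconstruction by the arithmetic mean of its per-letter distortions. Shkel and Verdú [3] proposed the $f$-separable criterion
$$d_f^n(x^n,\hat x^n)=f^{-1}\Big(\frac1n\sum_{i=1}^n f(d(x_i,\hat x_i))\Big).\tag{1}$$
It includes the root-mean-square error, the normalized $\ell_p$ norms and the soft maximum.

Stavrou, Shkel and Kountouris [4] solved the indirect problem under (1) for memoryless sources on finite alphabets. The solution is to apply $f$ to the per-letter distortion, solve the classical problem, and apply $f^{-1}$ to the result. They attribute the restriction to finite alphabets to the difficulty of the indirect problem.

One might expect a truncation argument to remove this restriction. We show that the answer itself changes, for two reasons. First, a code may accept large losses on rare events that the encoder cannot see. The outer function $f^{-1}$ discounts these losses, so the finite-alphabet formula can be beaten. Second, a single outlier may need the entire bit budget of a block. Such blocks have vanishing probability and are invisible to a strong converse, but they can contribute a constant to the average distortion.

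We compute both effects exactly. Our standing assumptions, (B1)–(B3) below, ask for a memoryless source, an eventually convex $f$ whose inverse is regularly varying with index $\alpha<1$, and a weak reference letter. At positive rates we obtain: (i) the optimal excess distortion (Theorem 1); (ii) our main result, the optimal average distortion (Theorem 2); (iii) for power or exponential $f$ and Euclidean sources that can be estimated with finite risk, validity of the formula of [4] when $\|\mathbf x\|(\log\log\|\mathbf x\|)^{1-\alpha}$ has an integrable tail (Corollary 2); (iv) three closed-form examples.

In the first example, the optimal excess distortion, the optimal average distortion and the formula of [4] are all different. In the second, a source of finite entropy needs order $1/D^2$ bits per letter to reach root-mean-square distortion $D$. The third shows that the exponent in (iii) cannot be lowered.

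## II. Problem Formulation

The pairs $(\mathbf x_i,\mathbf z_i)$ are i.i.d. copies of $(\mathbf x,\mathbf z)\in\mathcal X\times\mathcal Z$. The distortion $d:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$ is measurable, and $f$ is continuous and strictly increasing on $[0,\infty)$.

Logarithms are natural, $h_b$ is the binary entropy, $s\wedge t=\min(s,t)$, and $\mathbf E[\mathbf t;A]=\mathbf E[\mathbf t1_A]$. The letter $C$ denotes finite constants that may change from line to line.

**Definition 1.** (Codes) A code of length $n$ maps $\mathbf z^n$ measurably to a reconstruction $\hat{\mathbf x}^n$ in a codebook of size $M_n$. A sequence of codes, one for each $n$, has *rate at most $R$* if $\limsup\frac1n\log M_n\le R$. We write $\mathbf d_i=d(\mathbf x_i,\hat{\mathbf x}_i)$ and $\mathbf d_f^n=d_f^n(\mathbf x^n,\hat{\mathbf x}^n)$.

**Definition 2.** (Optimal distortions) $\mathcal D_{f,d}(R)$ is the infimum of $\limsup\mathbf E[\mathbf d_f^n]$ over code sequences of rate at most $R$. Similarly, $\hat{\mathcal D}_{f,d}(R)$ is the infimum of those $D$ for which some such sequence has $\mathbf P[\mathbf d_f^n>D]\to0$.

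**Remark 1.** (On Definition 2) These are the generalized inverses of the indirect rate distortion functions $\mathcal I_{f,d}$ and $\hat{\mathcal I}_{f,d}$ of [4]. We use the inverse form because the outlier correction is additive in distortion.

**Definition 3.** (Single-letter problem) For a nonnegative penalty $\psi$, let
$$\Delta_\psi(R)=\inf\{\mathbf E[\psi(d(\mathbf x,\hat{\mathbf x}))]:\ \mathbf x-\mathbf z-\hat{\mathbf x},\ I(\mathbf z;\hat{\mathbf x})\le R\}.$$

## III. Prior Work

### A. Separable Distortion

The indirect problem reduces to a direct one by averaging the distortion given $\mathbf z$ [2]. On abstract alphabets, the classical coding theorem assumes a *reference letter*, that is, a reconstruction letter with finite expected distortion [5]. Strong converses are given in [6] and, for the indirect problem on finite alphabets, in [7]. Attainment of the single-letter infimum on noncompact alphabets is studied in [8]. Heavy-tailed sources are treated in [9] under a different fidelity criterion.

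### B. $f$-Separable Distortion

The direct problem reduces to the separable problem for $f\circ d$ under regularity assumptions [3]. The closest result to ours is [4, Theorem 1]. For finite alphabets and $R>0$, it reads
$$\hat{\mathcal D}_{f,d}(R)=\mathcal D_{f,d}(R)=f^{-1}(\Delta_f(R)).\tag{2}$$
We know of no earlier result that contains either of our corrections to (2).

### C. Tools

We use two published results.

*Strong functional representation* [10]. If $I=I(\mathbf z;\hat{\mathbf x})<\infty$, then $\hat{\mathbf x}$ can be realized as a function of $\mathbf z$ and an independent $\mathbf u$ with $H(\hat{\mathbf x}|\mathbf u)\le I+\log_2(I+1)+4$, all in bits.

*Potter's bound* [11, Theorem 1.5.6]. Let $g$ be positive and continuous on $[1,\infty)$ and regularly varying with index $\alpha$. For each $\epsilon>0$, $g(\lambda v)\le C\lambda^{\alpha+\epsilon}g(v)$ for all $\lambda,v\ge1$.

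Continuing a loss along its tangent is Huber's device [12]. Lemma 2 is a strong converse of the kind in [6], which we prove by the blowing-up idea of [13]. Lemma 3 uses rejection sampling as in [14].

## IV. Characterization of the Operational Distortions for i.i.d. Sources

In this section we find the two expressions that replace (2).

**Assumptions.** The following hold throughout.

- **(B1)** The source is i.i.d., and the three alphabets are standard Borel spaces.
- **(B2)** $f$ is convex on $[t_0,\infty)$ for some $t_0>0$. Its inverse $g=f^{-1}$ is regularly varying with index $\alpha\in[0,1)$, that is, $g(\lambda v)/g(v)\to\lambda^\alpha$ as $v\to\infty$ for every $\lambda>0$.
- **(B3)** Some $a\in\hat{\mathcal X}$ satisfies $\mathbf E[d(\mathbf x,a)]<\infty$ and $w(\mathbf z):=\mathbf E[f(d(\mathbf x,a))|\mathbf z]<\infty$ almost surely.

Assumption (B2) holds with $\alpha=1/p$ for $t^p$, $p>1$, and for increasing polynomials of degree $p\ge2$. It holds with $\alpha=0$ for $e^{\rho t}$, $\rho>0$. It therefore covers all three nonlinear functions plotted in [4]. Linear and concave $f$ are not covered.

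Assumption (B3) is weaker than the classical condition $\mathbf E[f(d(\mathbf x,a))]<\infty$. Its second part is automatic when $\mathbf z=\mathbf x$.

Increasing affine changes of $f$ do not affect (1), so we normalize $f(0)=0$ and $f(t_0)=1$. Then $g$ is concave on $[1,\infty)$. We set $g(\infty)=\infty$.

**Definition 4.** (Relaxations) For integers $K>t_0$, let $f_K=f$ on $[0,K]$, and let $f_K(t)=f(K)+f'_+(K)(t-K)$ for $t>K$. Define the increasing limits
$$\Delta_{\rm clip}(R)=\lim_{K\to\infty}\Delta_{f(\cdot\wedge K)}(R),\qquad \Delta_{\rm lin}(R)=\lim_{K\to\infty}\Delta_{f_K}(R).$$
They satisfy $\Delta_{\rm clip}\le\Delta_{\rm lin}\le\Delta_f$.

**Definition 5.** (Outlier coefficient) Let $\varphi(v)=[g(v)-g(1)]^+$ and
$$\omega(r)=r\inf_c\mathbf E\Big[\varphi\Big(\frac{f(d(\mathbf x,c(\mathbf z)))}{r}\Big)\Big],\qquad \theta=\limsup_{r\to\infty}\omega(r)\in[0,\infty].$$
The infimum is over one-letter quantizers $c:\mathcal Z\to\hat{\mathcal X}$ with at most $e^r$ values.

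We record some consequences of (B2). Potter's bound gives $g(v)=o(v)$ and
$$\kappa_n:=\sup_{v\ge1}\frac{g(nv)}{n\,g(v)}\to0,\qquad \varphi(\lambda v)\le C\lambda(1+\varphi(v))\quad(\lambda\ge1,\ v\ge0).\tag{3}$$
For fixed $\lambda,\epsilon>0$, regular variation gives
$$\varphi(\lambda v)\le(1+\epsilon)\lambda^\alpha\varphi(v)+C_{\lambda,\epsilon}\quad(v\ge0).\tag{4}$$
For $v_i\ge0$,
$$g\Big(\sum_i v_i\Big)\le g\Big(\sum_i(v_i\wedge1)\Big)+\sum_i\varphi(v_i).\tag{5}$$
To see this, restore the terms $v_i>1$ one at a time. By concavity, each raises $g$ by at most $g(v_i)-g(1)$. Finally, $\varphi(v)\le Cv1\{v>1\}$, so for each $\lambda>0$,
$$\mathbf E[f(\mathbf t)]<\infty\quad\Longrightarrow\quad r\,\mathbf E[\varphi(\lambda f(\mathbf t)/r)]\to0\ \text{ as }r\to\infty.\tag{6}$$

We first treat excess distortion, using three lemmas that also serve for the main theorem.

**Lemma 1.** (Compactness) Let $\mathbf t_K\ge0$ satisfy $\mathbf E[f(\mathbf t_K\wedge K)]\le s+1/K$ with $s<\infty$. Then $(\mathbf t_K)$ is tight, and every subsequential limit in law $\mathbf t_*$ has $\mathbf E[f(\mathbf t_*)]\le s$. If moreover $\mathbf E[f_K(\mathbf t_K)]\le s+1/K$, then $(\mathbf t_K)$ is uniformly integrable.

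*Proof:* For $K\ge J$ we have $\mathbf E[f(\mathbf t_K\wedge J)]\le s+1/K$. This gives tightness and $\mathbf E[f(\mathbf t_*\wedge J)]\le s$. Let $J\to\infty$. For the last claim, note that $f_K(t)\ge t\min\{f(J)/J,f'_+(J)\}$ when $K,t\ge J$. The minimum tends to infinity with $J$. ∎

**Lemma 2.** (Strong converse) Let $\psi$ be $f_K$ or $f(\cdot\wedge K)$, let $R>0$, and let $s<\Delta_\psi(R)$. Every code sequence of rate at most $R$ satisfies
$$\mathbf P\Big[\frac1n\sum_i\mathbf E[\psi(\mathbf d_i)|\mathbf z^n]\le s\Big]\to0.$$

*Proof:* Put $\tilde\psi(z,\hat x)=\mathbf E[\psi(d(\mathbf x,\hat x))|\mathbf z=z]$. By (B3), $\tilde\psi(\mathbf z,a)$ is integrable. Hence the convex function $\Delta_\psi$ is finite, and so it is continuous at $R$.

Suppose that the probability is at least $\eta>0$ along a subsequence. Given $\mathbf z^n$, choose a smallest set $S$ of positions for which some codeword $c^n$ satisfies $\sum_{i\notin S}\tilde\psi(\mathbf z_i,c_i)\le ns$. Changing one $\mathbf z_i$ changes $|S|$ by at most one, so $\operatorname{Var}|S|\le n$ by the Efron–Stein inequality. Since $\mathbf P[|S|=0]\ge\eta$, we get $\mathbf E|S|\le\sqrt{n/\eta}$.

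Overwrite $c^n$ by $a$ on $S$. The resulting function of $\mathbf z^n$ has entropy at most $\log M_n+nh_b(\mathbf E|S|/n)\le nR+o(n)$. Its expected per-letter $\tilde\psi$-distortion is at most $s+o(1)$, by integrability of $\tilde\psi(\mathbf z,a)$. Passing to a uniformly random coordinate gives $\Delta_\psi(R+o(1))\le s+o(1)$, a contradiction. ∎

**Lemma 3.** (Coding with failures) Let $R>0$.

**(1)** If $\Delta_{\rm lin}(R)<\infty$, there are random codes of rate at most $R$ and failure events $F_n$, known to the encoder, such that $\mathbf P[F_n]\to0$ and $\limsup\mathbf E[\mathbf d_f^n;F_n^c]\le g(\Delta_{\rm lin}(R))$.

**(2)** If $D>g(\Delta_{\rm clip}(R))$, there are codes of rate at most $R$ with $\mathbf P[\mathbf d_f^n\ge D]\to0$.

*Proof:* **(1)** Choose test channels $q_K$ of information at most $R$ that attain $\Delta_{f_K}(R)$ within $1/K$. Let $\mathbf t_K$ be the distortion and $\imath_K$ the information density under $q_K$. We have $\mathbf E[\imath_K]\le R$ and $\mathbf P[\imath_K<-t]\le e^{-t}$. By Lemma 1 and Fatou's lemma, a subsequence of $(\imath_K,\mathbf t_K)$ converges in law to a pair $(\imath_*,\mathbf t_*)$ with $\imath_*$ integrable, $\mathbf E[\imath_*]\le R$ and $\mathbf E[f(\mathbf t_*)]\le\Delta_{\rm lin}(R)$.

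For $n$ independent copies of the limit, the law of large numbers gives $\Gamma_n=nR+o(n)$ such that
$$\mathbf P\Big[\sum_i\imath_i\ge\Gamma_n\Big]\to0,\qquad \limsup_n\mathbf E\Big[g\Big(\frac1n\sum_if(\mathbf t_i)\Big)\Big]\le g(\Delta_{\rm lin}(R)).\tag{7}$$
The second statement uses $L^1$ convergence and $g(v)\le C(1+v)$.

For fixed $n$, the event in (7) is closed. The integrand is continuous and at most $\sum_i\mathbf t_i$, and $(\mathbf t_K)$ is uniformly integrable. We can therefore choose $K(n)$ so large that (7) holds for $n$ independent uses of $q=q_{K(n)}$.

Write $\imath^n=\sum_i\imath_i$ and $\xi(z^n)=q^n(\imath^n<\Gamma_n|z^n)$. Choose $\eta_n\to0$ with $\mathbf P[\xi(\mathbf z^n)<1-\eta_n]\to0$. Draw $\lceil ne^{\Gamma_n}\rceil$ independent codewords from the output law of $q^n$. The encoder accepts each with probability $e^{\imath^n-\Gamma_n}1\{\imath^n<\Gamma_n\}$ and sends the first one accepted. It declares failure if $\xi<1-\eta_n$ or if none is accepted.

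Each trial succeeds with probability $\xi e^{-\Gamma_n}$, so $\mathbf P[F_n]\to0$. Given $z^n$, the law of the output restricted to $F_n^c$ is at most $q^n(\cdot|z^n)/(1-\eta_n)$. The claim follows from (7).

**(2)** Repeat the argument with $f(\cdot\wedge K)$. Replace the expectation in (7) by the probability of the closed event $\{g(\frac1n\sum_if(\mathbf t_i))\ge D\}$, which tends to zero. Uniform integrability is then not needed. Send any codeword on $F_n$, and fix a good realization of the randomness. ∎

**Theorem 1.** (Excess distortion) Under (B1)–(B3), $\hat{\mathcal D}_{f,d}(R)=f^{-1}(\Delta_{\rm clip}(R))$ for every $R>0$.

*Proof:* Achievability is Lemma 3(2). Given $\mathbf z^n$, the $\mathbf d_i$ are independent. For fixed $T,\epsilon>0$, Chebyshev's inequality therefore gives
$$\mathbf P\Big[\frac1n\sum_i\mathbf E[f(\mathbf d_i\wedge T)|\mathbf z^n]\le f(\mathbf d_f^n)+\epsilon\Big]\to1.\tag{8}$$
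With Lemma 2, this yields $\mathbf P[f(\mathbf d_f^n)\le s]\to0$ for all $s<\Delta_{\rm clip}(R)$. ∎

We now state the main result.

**Theorem 2.** (Average distortion) Under (B1)–(B3), for every $R>0$,
$$\boxed{\ \mathcal D_{f,d}(R)=f^{-1}(\Delta_{\rm lin}(R))+\frac{\theta}{R^{1-\alpha}}\ }\tag{9}$$
as an equality in $[0,\infty]$.

The proof needs three more lemmas. The first shows that a bounded average distortion raises the threshold of the strong converse from $\Delta_{\rm clip}$ to $\Delta_{\rm lin}$. From now on $\mathbf v_i=f(\mathbf d_i)/n$, so that $\mathbf d_f^n=g(\sum_i\mathbf v_i)$.

**Lemma 4.** (Typical blocks) Suppose that a code sequence has rate at most $R>0$ and $\limsup\mathbf E[\mathbf d_f^n]<\infty$. Then $\mathbf P[\sum_i\mathbf v_i\le s]\to0$ for all $s<\Delta_{\rm lin}(R)$.

*Proof:* Choose $K$ and $\epsilon>0$ with $s+2\epsilon<\Delta_{f_K}(R)$. Fix $m>0$ and $L\ge1$ with $g(L)\ge2m$. Consider $z^n$ with $\mathbf E[\mathbf d_f^n|z^n]\le m$, and write $\mathbf E_z,\mathbf P_z$ for conditioning on it. Markov's inequality gives $\mathbf P_z[\sum_i\mathbf v_i\le L]\ge1/2$.

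The events "$\mathbf v_i$ is the only term above $L$" are disjoint. By independence,
$$\sum_i\mathbf E_z[g(\mathbf v_i);\mathbf v_i>L]\le2m.$$
Also, since $1-e^{-u}\ge u/2$ on $[0,1]$,
$$\frac1{2e}\le\prod_i\mathbf E_z[e^{-\mathbf v_i/L}]\le\exp\Big(-\frac1{2L}\sum_i\mathbf E_z[\mathbf v_i;\mathbf v_i\le L]\Big).$$
Hence $\sum_i\mathbf E_z[\mathbf v_i;\mathbf v_i\le L]\le4L$.

If $\mathbf v_i>L$, then $\mathbf d_i/n\le\kappa_ng(\mathbf v_i)$. If $\mathbf d_i>T$, then $\mathbf d_i/n\le\sigma_T\mathbf v_i$, where $\sigma_T=\sup_{t>T}t/f(t)\to0$ as $T\to\infty$. Therefore
$$\frac1n\sum_i\mathbf E_z[\mathbf d_i;\mathbf d_i>T]\le2m\kappa_n+4L\sigma_T.$$
For $T\ge K$ we have $f_K(t)\le f(t\wedge T)+f'_+(K)\,t1\{t>T\}$. For a large fixed $T$ and all large $n$, it follows that
$$\frac1n\sum_i\mathbf E_z[f_K(\mathbf d_i)]\le\frac1n\sum_i\mathbf E_z[f(\mathbf d_i\wedge T)]+\epsilon.$$
The excluded $z^n$ have probability at most $C/m$. Lemma 2 and (8) now give $\limsup\mathbf P[\sum_i\mathbf v_i\le s]\le C/m$. Let $m\to\infty$. ∎

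A *variable-length quantizer* consists of a countable list of letters with lengths $\lambda_k$ satisfying $\sum_ke^{-\lambda_k}\le1$, and a measurable rule that selects an entry from $z$. We write $b(z)$ for the selected letter and $\ell(z)$ for its length. Among strings with a given number of entries, at most $e^B$ have total length at most $B$.

**Lemma 5.** (Short descriptions) Suppose that $\Delta_{\rm lin}$ is finite at some rate, and let $\delta\in(0,1)$. There are variable-length quantizers $(b_n,\ell_n)$ such that $\boldsymbol\ell_i=\ell_n(\mathbf z_i)$ and $\mathbf u_i=f(d(\mathbf x_i,b_n(\mathbf z_i)))/n$ satisfy the following as $n\to\infty$.

- **(a)** $\mathbf E[\boldsymbol\ell_1\wedge n]\le\delta$ eventually, $\zeta_n:=\mathbf P[\sum_{i\le n}\boldsymbol\ell_i\ge\delta n]\to0$, and $n\mathbf P[\boldsymbol\ell_1\ge\epsilon n]\to0$ for all $\epsilon>0$.
- **(b)** $n\mathbf E[\mathbf u_1\wedge1]$ is bounded, and $n\mathbf E[\varphi(\lambda\mathbf u_1)]\to0$ for all $\lambda>0$.

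*Proof:* Apply the strong functional representation to a nearly optimal test channel for $f_K$, and fix a good value of the independent randomness. This gives maps $c_K$ with countable range such that
$$H(c_K(\mathbf z))+\mathbf E[f_K(d(\mathbf x,c_K(\mathbf z)))]\le C$$
uniformly in $K$. Give them the lengths $\lambda_K(z)=-\log\mathbf P[c_K(\mathbf z)=c_K(z)]$. Along a subsequence, $(\lambda_K(\mathbf z),w(\mathbf z))$ converges in law to a finite pair $(\boldsymbol\lambda,\mathbf w)$ with $\mathbf E[\boldsymbol\lambda]\le C$.

Put $C_\delta=-\log(1-e^{-\delta/4})$. Choose $T$, not an atom of $\mathbf w$, with $\mathbf E[\boldsymbol\lambda+C_\delta;\mathbf w>T]\le\delta/4$. When $w(z)\le T$, output $a$ with length $\delta/4$. Otherwise output $c_K(z)$ with length $\lambda_K(z)+C_\delta$. This is a variable-length quantizer.

Its lengths converge in law to some $\boldsymbol\ell_*$ with $\mathbf E[\boldsymbol\ell_*]\le\delta/2$. Its distortions satisfy $\mathbf E[f_K(\mathbf t_K)]\le T+C$. By Lemma 1 they are uniformly integrable, and along a further subsequence they converge in law to some $\mathbf t_*$ with $\mathbf E[f(\mathbf t_*)]<\infty$.

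Statements (a) and (b) hold for the limit laws, by integrability, the law of large numbers and (6). For fixed $n$, consider the finitely many quantities
$$\mathbf E[\boldsymbol\ell_1\wedge n],\quad \zeta_n,\quad n\mathbf P[\boldsymbol\ell_1\ge n/j],\quad n\mathbf E[\mathbf u_1\wedge1],\quad n\mathbf E[\varphi(j\mathbf u_1)]\qquad(j=1,\dots,n).$$
As $K\to\infty$, each has upper limit at most its value under the limit laws. For the last one, use uniform integrability and $\varphi(jf(t)/n)\le t$. Choose $K=K(n)$ so that none exceeds that value by more than $1/n$. ∎

Lemma 3 gives no rate of decay for $\mathbf P[F_n]$, and (B3) does not allow us simply to send $a^n$ on $F_n$. The next code is the substitute. It lets one outlier use almost all the bits, and it shares a small budget when there are several.

**Lemma 6.** (Back-up code) Suppose that $\Delta_{\rm lin}$ is finite at some rate and that $\theta<\infty$. Let $0<\delta<\min(1,R/4)$. There are codes of rate at most $R$ with $\mathbf d_f^n\le U_n+O_n$, where $U_n,O_n\ge0$, the sequence $(U_n)$ is uniformly integrable, and
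$$\limsup\mathbf E[O_n]\le\theta(R-\delta)^{\alpha-1}.$$

*Proof:* Take $(b_n,\ell_n)$ from Lemma 5, with $n$ large. Let $c_r$ be a quantizer with at most $e^r$ values that attains $\omega(r)$ within $1/r$. Put $r_j=\delta n2^{-j}$ for $0\le j\le J$, where $J$ is the largest index with $r_J\ge\sqrt n$.

*The code.* Start from $(b_n(\mathbf z_i))_{i\le n}$ and apply the first rule that is available.

1. If some $i$ has $\sum_{m\ne i}\boldsymbol\ell_m\le\delta n$, take the first such $i$. Replace letter $i$ by $c_{n(R-\delta)}(\mathbf z_i)$ if $\boldsymbol\ell_i>\delta n$.
2. If some $j\le J$ has $\sum_m(\boldsymbol\ell_m\wedge r_j)\le4\delta n$, take the least such *level* $j$. Replace every letter with $\boldsymbol\ell_i>r_j$ by $c_{r_j}(\mathbf z_i)$.
3. Output $a^n$.

*Rate.* Rule 1 produces at most $e^{2\delta n}+ne^{nR}$ words. At level $j$ of Rule 2, the number $N$ of replaced letters is at most $4\sqrt n$. For given positions, there are at most $e^{Nr_j}e^{4\delta n-Nr_j}$ words. Rule 2 thus produces at most $e^{4\delta n+o(n)}$ words, and the rate is at most $R$.

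*Distortion.* Under Rules 1 and 2, $\sum_i(\mathbf v_i\wedge1)\le\sum_i(\mathbf u_i\wedge1)+N$. Concavity gives $g(u+N)\le g(u+1)+CN$. Under Rule 3, $\mathbf d_f^n\le\sum_id(\mathbf x_i,a)$. By (5), we may take
$$U_n=g\Big(1+\sum_i(\mathbf u_i\wedge1)\Big),$$
$$O_n=\sum_i\varphi(\mathbf u_i)+\sum_{i\text{ replaced}}(C+\varphi(\mathbf v_i))+1\{\text{Rule 3}\}\sum_id(\mathbf x_i,a).$$
By (b) and $g(v)=o(v)$, the sequence $(U_n)$ is uniformly integrable. By (b) again, the first sum in $O_n$ has mean $o(1)$. We bound the remaining terms rule by rule.

For Rule 1, put $r=n(R-\delta)$. By (4), its contribution to $\mathbf E[O_n]$ is at most
$$(1+\epsilon)(R-\delta)^{\alpha-1}\big(\omega(r)+1/r\big)+C_\epsilon\,n\mathbf P[\boldsymbol\ell_1>\delta n].\tag{10}$$
The last term vanishes by (a).

If level $j$ of Rule 2 is used, then for every $i$ the event
$$E_{i,j}=\Big\{\sum_{m\ne i}\boldsymbol\ell_m>\delta n\Big\}\cap\Big\{\sum_{m\ne i}(\boldsymbol\ell_m\wedge r_{j-1})>3\delta n\Big\}$$
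occurs, where the second condition is omitted for $j=0$. This event is independent of $(\mathbf x_i,\mathbf z_i)$.

For $r\le n$, (a) and the bound $e^u\le1+2u$ on $[0,1]$ give $\mathbf E[e^{(\boldsymbol\ell_1\wedge r)/r}]\le e^{2\delta/r}$. By Chernoff's bound,
$$\mathbf P[E_{i,0}]\le\zeta_n,\qquad \mathbf P[E_{i,j}]\le\min\{\zeta_n,\exp(-2^{j-1})\}\quad(1\le j\le J+1).\tag{11}$$
Moreover, $\mathbf P[\boldsymbol\ell_1>r_j]\le\delta/r_j$, and $\omega(r_j)\le C$ because $r_j\ge\sqrt n$ and $\theta<\infty$. By (3) with $\lambda=n/r_j$, level $j$ contributes at most
$$n\,\mathbf P[E_{1,j}]\cdot\frac{Cn}{r_j}\cdot\frac{\delta+\omega(r_j)+1}{r_j}\le C_\delta4^j\,\mathbf P[E_{1,j}].$$
The sum over $j$ tends to zero by (11) and dominated convergence.

Rule 3 implies $E_{i,J+1}$ for every $i$, and $2^J\ge\delta\sqrt n/2$. It therefore contributes at most $n\mathbf E[d(\mathbf x,a)]e^{-\delta\sqrt n/2}\to0$. Letting $\epsilon\to0$ in (10) proves the lemma. ∎

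*Proof of Theorem 2:*

*Achievability.* Assume that the right side of (9) is finite. Use the code of Lemma 3(1), and switch to the code of Lemma 6 on $F_n$. The union of the two codebooks has rate at most $R$. Uniform integrability gives $\mathbf E[U_n;F_n]\to0$. Hence
$$\limsup\mathbf E[\mathbf d_f^n]\le g(\Delta_{\rm lin}(R))+\theta(R-\delta)^{\alpha-1}.$$
Fix a good realization of the randomness for each $n$, and let $\delta\to0$.

*Converse.* Take codes of rate at most $R$ with $D=\limsup\mathbf E[\mathbf d_f^n]<\infty$. Lemma 4 forces $\Delta_{\rm lin}(R)<\infty$, so Lemma 5 applies. Let $B_n=\{z:\ell_n(z)>nR\}$. Then $n\mathbf P[\mathbf z\in B_n]\to0$.

Let $A_i$ be the event that $\mathbf z_i$ is the only observation in $B_n$. These events are disjoint, and their union $A$ has vanishing probability. By Lemma 4,
$$\liminf\mathbf E[\mathbf d_f^n;A^c]\ge g(\Delta_{\rm lin}(R)).\tag{12}$$

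Let $\mathcal C_i$ be the set of letters that occur in position $i$ of the codebook, and put
$$\mu_i(z)=\min_{c\in\mathcal C_i}\mathbf E[\varphi(f(d(\mathbf x,c))/n)|\mathbf z=z].$$
Since $\mathbf d_f^n\ge\varphi(\mathbf v_i)$, we have $\mathbf E[\mathbf d_f^n|\mathbf z^n]\ge\mu_i(\mathbf z_i)$. By independence,
$$\mathbf E[\mathbf d_f^n;A]\ge(1-o(1))\sum_i\mathbf E[\mu_i(\mathbf z);\mathbf z\in B_n].\tag{13}$$

Fix $R'>R$ and $\epsilon>0$. Let $r\to\infty$ along a sequence with $\omega(r)\to\theta$, and put $n=\lfloor r/R'\rfloor$. For each $i$, consider the quantizer that uses $b_n$ outside $B_n$ and the minimizer defining $\mu_i$ on $B_n$. For large $r$ it has at most $e^{nR}+M_n\le e^r$ values. Since $r\ge nR'$, (4) gives
$$\frac{\omega(r)}r\le\mathbf E[\varphi(\mathbf u_1/R')]+C\,\mathbf P[\mathbf z\in B_n]+(1+\epsilon)R'^{-\alpha}\,\mathbf E[\mu_i(\mathbf z);\mathbf z\in B_n].$$
The first two terms are $o(1/n)$. Sum over $i$, and combine the result with (12) and (13). This gives
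$$D\ge g(\Delta_{\rm lin}(R))+\frac{\theta R'^{\alpha-1}}{1+\epsilon}.$$
Let $R'\downarrow R$ and $\epsilon\to0$. ∎

The following corollaries identify cases in which the corrections disappear.

**Corollary 1.** (Classical reference letter) Assume (B1), (B2) and $\mathbf E[f(d(\mathbf x,a))]<\infty$ for some $a$. Then $\mathcal D_{f,d}(R)=f^{-1}(\Delta_{\rm lin}(R))$ for $R>0$. If $d$ is bounded, (2) holds for $R>0$.

*Proof:* Assumption (B3) holds, and (6) applied to the constant quantizer gives $\theta=0$. For bounded $d$, the penalties in Definition 4 agree with $f$ on the range of $d$ once $K$ is large. ∎

For $f(t)=t^p$ and $f(t)=e^{\rho t}-1$, direct calculation shows that $h_r(t)=\varphi(f(t)/r)$ is $r^{-\alpha}$-Lipschitz for $r\ge1$, and that
$$r^{-\alpha}t-C(1+\log r)\le h_r(t)\le r^{-\alpha}t.\tag{14}$$

**Corollary 2.** (Euclidean sources) Assume (B1) with $\mathcal X=\hat{\mathcal X}=\mathbb R^k$ and $d(x,\hat x)=\|x-\hat x\|$. Let $f(t)=t^p$, $p>1$, or $f(t)=e^{\rho t}-1$, $\rho>0$. Suppose that $\mathbf E\|\mathbf x\|<\infty$, and that some function $\mathbf y$ of $\mathbf z$ has $\mathbf E[f(\|\mathbf x-\mathbf y\|)]<\infty$. Then, for $R>0$,
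$$\hat{\mathcal D}_{f,d}(R)=f^{-1}(\Delta_f(R))<\infty,\qquad \mathcal D_{f,d}(R)=f^{-1}(\Delta_f(R))+\theta R^{\alpha-1},$$
and
$$\theta\le\tau:=\limsup_{t\to\infty}(\log\log t)^{1-\alpha}\,\mathbf E[\|\mathbf x\|;\|\mathbf x\|>t].$$
In particular, (2) holds if $\mathbf E[\|\mathbf x\|(\log\log(3+\|\mathbf x\|))^{1-\alpha}]<\infty$.

*Proof:* The inequality $f(t+s)\le C_s(1+f(t))$ gives (B3) with $a=0$. Since $\mathbf E\|\mathbf y\|<\infty$, rounding $\mathbf y$ to $\mathbb Z^k$ gives finite entropy. Replacing the rounded value by $0$ inside a large ball makes the entropy arbitrarily small and adds only a bounded error. Thus $\Delta_f(R)<\infty$.

Next we show $\Delta_f\le\Delta_{\rm clip}$. Take reconstructions $\hat{\mathbf x}_K$ that are within $1/K$ of optimal for $f(\cdot\wedge K)$, and give $\mathcal Z$ a Polish topology. By Lemma 1, $(\mathbf x,\mathbf z,\hat{\mathbf x}_K)$ converges in law along a subsequence. The limit has expected $f$-distortion at most $\Delta_{\rm clip}(R)$. By lower semicontinuity, its information is at most $R$.

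The law of $(\mathbf x,\mathbf z)$ is fixed, so $\mathbf E[u(\mathbf x,\mathbf z)v(\hat{\mathbf x}_K)]$ passes to the limit for bounded measurable $u$ and bounded continuous $v$. Applying this to $u-\mathbf E[u|\mathbf z]$ shows that the Markov chain is preserved. Hence $\Delta_{\rm clip}=\Delta_{\rm lin}=\Delta_f$.

To bound $\theta$, define $T$ by $\log T=e^r/r^{2k+1}$. Let $\mathcal G$ consist of $0$ and a minimal $r^{-2}2^m$-net of the ball of radius $2^m$ for each $0\le m\le\lceil\log_2T\rceil$. For large $r$ we have $|\mathcal G|\le Cr^{2k}\log T\le e^r$, and
$$\operatorname{dist}(y,\mathcal G)\le2r^{-2}(1+\|y\|)+\|y\|1\{\|y\|>T\}.$$
Quantize $\mathbf y$ to $\mathcal G$, and put $\mathbf t=\|\mathbf x-\mathbf y\|$. The Lipschitz property of $h_r$ and (6) give
$$\omega(r)\le o(1)+r^{1-\alpha}\,\mathbf E[\|\mathbf y\|;\|\mathbf y\|>T].$$
The last expectation is at most
$$\mathbf E[\|\mathbf x\|;\|\mathbf x\|>\sqrt T]+\mathbf E[\mathbf t;\mathbf t>\sqrt T]+2\sqrt T\,\mathbf P[\|\mathbf y\|>T].$$
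The second and third terms are bounded by a negative power of $T$. Since $\log\log\sqrt T\sim r$, we obtain $\theta\le\tau$. ∎

**Remark 2.** (On Corollary 2) Take $f(t)=t^2$ and $\mathbf z=\mathbf x$ with $\mathbf E\|\mathbf x\|^{3/2}<\infty=\mathbf E\|\mathbf x\|^2$. Every finite codebook has infinite mean-square error. Yet the optimal expected root-mean-square error is finite and equals $\sqrt{\Delta_f(R)}$. So the single-letter formula of [4] can hold even when its operational identity $\mathcal I_{f,d}(D)=\mathcal I_{f\circ d}(f(D))$ fails.

## V. Examples

The first example adds a hidden variable to the binary example of [4]. Its alphabets are countable, its observation is binary, and its reference letter has bounded distortion.

**Example 1.** (Binary source with hidden penalties) Let $\mathbf b$ be a uniform bit, observed as $\mathbf z$ through a binary symmetric channel with crossover probability $\beta<1/2$. Let $\mathbf s$ be independent of $(\mathbf b,\mathbf z)$, with $\mathbf P[\mathbf s=m]=2^{-m}$ for $m\ge1$. Put $\mathbf x=(\mathbf b,\mathbf s)$.

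Fix $0\le A_1\le A_2\le A_3$, and put $H_m=g(2^mf(A_3))$. A reconstruction letter is a pair $(\hat b,\pi)$, with distortion $1\{b\ne\hat b\}\pi(s)$. The available penalty functions are $\pi_0\equiv A_3$ and, for $m\ge1$,
$$\pi_m(s)=\begin{cases}A_2,&s\ne m,\\H_m,&s=m,\end{cases}\qquad \pi'_m(s)=\begin{cases}A_1,&s\ne m,\\H_m+4^m,&s=m.\end{cases}$$

**Theorem 3.** (Closed-form solution) Let $P_\beta(R)=\beta+(1-2\beta)h_b^{-1}([\log2-R]^+)$. For every normalized $f$ satisfying (B2) and every $R>0$,
$$\hat{\mathcal D}_{f,d}(R)=g\big(P_\beta(R)f(A_1)\big),\qquad \mathcal D_{f,d}(R)=g\big(P_\beta(R)f(A_2)\big),$$
whereas the formula in (2) gives $g\big(P_\beta(R)f(A_3)\big)$.

*Proof:* The least error probability for $\mathbf b$ at information $R$ is $P_\beta(R)$ [4, Theorem 2]. Since $\mathbf s$ is independent of $(\mathbf b,\mathbf z,\hat{\mathbf x})$, every $\psi$ with $\psi(0)=0$ has
$$\Delta_\psi(R)=P_\beta(R)\inf_\pi\mathbf E[\psi(\pi(\mathbf s))].$$

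For $\psi=f$, the infimum is $f(A_3)$, by the choice of $H_m$.

For $\psi=f(\cdot\wedge K)$ with $K\ge A_3$, it is $f(A_1)$. Indeed, all penalties are at least $A_1$, and $\pi'_m$ approaches this value as $m\to\infty$.

For $\psi=f_K$ with $K\ge A_3$, the functions $\pi_m$ have infimum $f(A_2)$, because $H_m=o(2^m)$. It remains to rule out the $\pi'_m$. Fix $K_0>t_0$. Then $2^{-m}f_{K_0}(4^m)\ge f(A_3)$ for all but finitely many $m$. For each exception, $2^{-m}f_K(H_m)=f(A_3)$ once $K\ge H_m$. So for large $K$ every $\pi'_m$ costs at least $f(A_3)$.

Apply Theorem 1 and Corollary 1 with $a=(0,\pi_0)$. ∎

*Special case:* For $A_1=A_2=A_3=1$ we recover the curve of [4, Theorem 2]. For $f(t)=t^2$, the three curves are $A_j\sqrt{P_\beta(R)}$, $j=1,2,3$. Both equalities in (2) can thus fail simultaneously, by arbitrary factors.

**Example 2.** (Packets of heavy-tailed length) Let $f$ be as in Corollary 2. Let $\mathbf z=\mathbf x$ be a binary string that is uniform given its length $\mathbf L$, where $\mathbf P[\mathbf L>t]\sim c\,t^{-(2-\alpha)}$ and $c>0$. A packet that is not reproduced exactly costs its length, so $d(x,\hat x)=|x|1\{x\ne\hat x\}$. Since $\mathbf E[\mathbf L]<\infty$, (B3) holds and $H(\mathbf x)<\infty$.

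**Theorem 4.** (Closed-form solution) For $R\ge H(\mathbf x)$ we have $\Delta_f(R)=0$, but
$$\mathcal D_{f,d}(R)=c\,\frac{2-\alpha}{1-\alpha}\Big(\frac{\log2}{R}\Big)^{1-\alpha}.$$

*Proof:* The choice $\hat{\mathbf x}=\mathbf x$ gives $\Delta_f(R)=0$. Put $l=r/\log2$. Listing all strings of length at most $l-1$ and using (14) gives
$$\omega(r)\le r^{1-\alpha}\,\mathbf E[\mathbf L;\mathbf L>l-1].$$
Conversely, $e^r$ letters reproduce at most a fraction $2^{-\epsilon l}$ of the strings of any length above $(1+\epsilon)l$. By (14),
$$\omega(r)\ge(1-o(1))\,r^{1-\alpha}\,\mathbf E[\mathbf L;\mathbf L>(1+\epsilon)l].$$
Since $\mathbf E[\mathbf L;\mathbf L>t]\sim c\frac{2-\alpha}{1-\alpha}t^{\alpha-1}$, we get $\theta=c\frac{2-\alpha}{1-\alpha}(\log2)^{1-\alpha}$. Apply Theorem 2. ∎

*Special case:* For $f(t)=t^2$ and all small $D>0$, the minimum rate is exactly $9c^2/D^2$ bits per letter. The rate predicted by (2) never exceeds $H(\mathbf x)$.

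**Example 3.** (A real source at the moment threshold) Let $f$ and $d$ be as in Corollary 2, with $k=1$ and $\mathbf z=\mathbf x$. Put $c_m=c/(m(\log m)^{2-\alpha})$ with $c>0$. Let $\mathbf P[\mathbf x=2^m]=2^{-m}c_m$ for all sufficiently large $m$, and place the remaining mass at $0$. Then $H(\mathbf x)<\infty$, and $\mathbf E[\mathbf x(\log\log(3+\mathbf x))^\gamma]<\infty$ for every $\gamma<1-\alpha$.

**Theorem 5.** (Sharpness) For every $R>0$,
$$\mathcal D_{f,d}(R)=f^{-1}(\Delta_f(R))+\frac{c}{(1-\alpha)R^{1-\alpha}}.$$
Hence the exponent $1-\alpha$ in the moment condition of Corollary 2 cannot be reduced.

*Proof:* We have $\sum_{m>M}c_m\sim\frac c{1-\alpha}(\log M)^{\alpha-1}$. Corollary 2 therefore gives $\theta\le\tau=c/(1-\alpha)$.

For the reverse bound, fix $\epsilon\in(0,1/2)$. A real number lies within $(1-\epsilon)2^m$ of $2^m$ for at most $C_\epsilon$ values of $m$. So a quantizer with at most $e^r$ values errs by at least $(1-\epsilon)2^m$ on the atom $2^m$ for all but $C_\epsilon e^r$ of the indices $m>e^r$. By (14) and monotonicity of $c_m$, for large $r$,
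$$\omega(r)\ge(1-2\epsilon)\,r^{1-\alpha}\sum_{m>(C_\epsilon+2)e^r}c_m.$$
The right side tends to $(1-2\epsilon)c/(1-\alpha)$. Let $\epsilon\to0$ and apply Corollary 2. ∎
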